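# Optimal Low-Rank Convex Minimization by Random Probes of the Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much rank is needed to minimize a smooth convex function of a matrix as well as a competitor of bounded norm. Greedy methods for this problem add the leading singular vectors of the gradient, and their standard guarantee at rank $r$ decays as $1/r$. We replace the singular vectors by two products of the gradient with random vectors. For learning problems with bounded data, the error against the trace-norm ball then decays as $1/r^3$, without strong convexity, distributional assumptions or dependence on the dimension. In the worst case no matrix of rank $r$ does better, whereas the true rate of the leading singular vectors is $1/r^2$. When the examples have rank one, a variant is optimal for all unitarily invariant norms at once. We give applications to matrix completion, quadratic classifiers and multiclass classification.

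## 1 Introduction

We study the problem

$$\min_{A:\ \mathrm{rank}(A)\le r} R(A), \tag{1}$$

for a smooth convex function $R:\mathbb R^{m\times n}\to\mathbb R$. Since (1) is NP-hard, one asks for a matrix of rank $r$ that competes with every matrix $\bar A$ of small norm. The GECO algorithm of Shalev-Shwartz, Gonen and Shamir (2011) repeatedly adds the leading singular vectors of $\nabla R(A)$ and refits. If $R$ has curvature at most $\beta$ along unit rank-one directions, GECO guarantees

$$R(A)\le R(\bar A)+O\big(\beta\|\bar A\|_{\rm tr}^2/r\big). \tag{2}$$

The rank determines the number of iterations, the memory and the cost of a prediction. It is therefore important to know whether (2) is the right trade-off for learning problems, and whether the leading singular vectors are the right components.

We show that both answers are negative. Consider any smooth convex loss of a linear prediction $\langle A,X\rangle$, under any distribution with $\|X\|_F\le1$. The worst-case rank needed to come within $\epsilon$ of a competitor of trace norm $t$ is as follows.

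| Method | Rank |
|---|---|
| GECO, by (2) | $O(t^2/\epsilon)$ |
| GECO, exact rate (Theorem 5) | $\Theta((t^2/\epsilon)^{1/2})$ |
| Our algorithm (Theorem 1) | $O((t^2/\epsilon)^{1/3})$ |
| Any method (Theorem 4) | $\Omega((t^2/\epsilon)^{1/3})$ |

Our algorithm keeps the refitting step of GECO and drops the power method. At each iteration it draws a sign vector $w$ and adds the component $(Gw)w^\top$, where $G$ is the current gradient.

The idea is that refitting makes the new parts of the vectors $Gw$ mutually orthogonal. This helps in two ways.

- Orthogonal vectors cannot all be aligned with $\bar A$. So when the error is $\epsilon$, a typical gradient has *Frobenius* norm at least of order $\sqrt r\,\epsilon/t$. The slope along a random component is this whole Frobenius norm, while a singular pair collects only the spectral norm.
- Orthogonal vectors share the trace of the Hessian, so a typical component meets curvature $O(1/r)$.

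Each effect improves the progress per iteration by a factor of $r$.

Two variants complete the picture. For rank-one examples, the first replaces the trace norm in (2), which is the sum of all singular values, by the *average of the largest $r$*. The second covers Hessians of large trace and interpolates optimally between $1/r^3$ and (2). We then treat matrix completion, and the two applications that Shalev-Shwartz et al. left for future work: fast quadratic classifiers and multiclass classification.

### 1.1 Related work

GECO is related to the Frank–Wolfe methods of Hazan (2008) and Jaggi and Sulovský (2010), which also have rate $1/r$. Faster rates are known under restricted or ordinary strong convexity (Yao and Kwok, 2016; Khanna et al., 2017; Allen-Zhu et al., 2017; Axiotis and Sviridenko, 2021), and under a spectral gap at the optimum (Garber, 2019). We assume neither. Livni et al. (2014) applied GECO to quadratic networks, with the rate (2).

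The closest analysis is that of Siegel and Xu (2022). They showed that the orthogonal greedy algorithm beats its classical rate on dictionaries of small entropy, by bounding the distance of each atom from the span of its predecessors. Lemma 2 and the upper bound in Theorem 5 adapt their idea. Theorem 5 also shows that greedy selection cannot give more than $1/r^2$ here.

For a quadratic function of a single column, our algorithm is the conjugate gradient method. Acceleration through orthogonal gradients is classical (Nemirovski and Yudin, 1983), and cube-root complexities for vector quadratics with bounded Hessian trace appear in Liu et al. (2023). Theorem 1 extends this rate from vectors of length $t$ to matrices of trace norm $t$, using only two gradient–vector products per iteration.

For $R(A)=\|A-Y\|_F^2$, the variant of Section 2.1.3 is essentially the adaptive range finder of Halko et al. (2011). If a good $\bar A$ is already known, it is easy to compress it at our rate: keep its leading singular directions and sketch the rest, as in Meyer et al. (2021). That route requires choosing a norm and a radius and first solving a full-size convex problem. Our algorithm reaches the same rank in $r$ iterations, has no parameter to tune, and never forms an iterate of higher rank.

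## 2 The RECO algorithm

We call the method Randomized Efficient Component Optimization (RECO). It maintains matrices $U,V$ with orthonormal columns and an iterate $A=UBV^\top$. Below, $\mathrm{orth}$ returns an orthonormal basis of the column span, and a *sign vector* has independent uniform $\pm1$ entries.

> **Algorithm 1: RECO**
>
> 1. **Input:** convex differentiable $R$; number of iterations $r$
> 2. **Initialize:** $U=[\,]$, $V=[\,]$, $A=0$
> 3. **for** $i=0,\dots,r-1$:
> 4. &emsp; Let $G=\nabla R(A)$ and draw sign vectors $w,z$
> 5. &emsp; Set $u=Gw$ and $v=G^\top Uz$
> 6. &emsp; Set $U=\mathrm{orth}[U,u]$ and $V=\mathrm{orth}[V,w,v]$
> 7. &emsp; Set $A=UBV^\top$, where $B$ minimizes $R(UBV^\top)$

Each iteration adds at most one column to $U$, so the output has rank at most $r$. Step 5 uses two products with the gradient, where the power method in GECO uses $O(\log n)$. Step 6 takes time $O((m+n)r)$. Step 7 is a convex problem in at most $2r^2$ variables.

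As in the analysis of GECO, we assume that Step 7 is solved exactly. If a minimizer might not exist, one can add an arbitrarily small multiple of $\|A\|_F^2$ to $R$.

### 2.1 Variants of RECO

Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

#### 2.1.1 Probing the polar factor

Let $O$ be the matrix obtained from $G$ by replacing each nonzero singular value by $1$. This is the direction used in spectral descent (Carlson et al., 2015). *Polar RECO* also appends $Ow$ to $U$ in Step 6. Its output has rank at most $2r$, and computing $Ow$ costs at most one SVD.

#### 2.1.2 Probing inside a window

Let $L=(I-UU^\top)G$. *Windowed RECO* finds a matrix $W$ with at most $r$ orthonormal columns such that

$$\|L-LWW^\top\|\le 2\|LW\|_F/\sqrt r, \tag{3}$$

and uses $Ww$ in place of $w$ in Steps 5 and 6.

Such a $W$ is found by $r$ calls to the approximate singular vector routine of GECO, with tolerance $1/2$. Each call appends a unit vector $q$, orthogonal to the current $W$, with $\|Lq\|\ge\frac12\|L-LWW^\top\|$. We stop early if the residual vanishes. The norm of the residual never increases, so summing the squares gives (3).

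#### 2.1.3 A free right factor

We may initialize $V=I$. Step 7 then optimizes the whole right factor, as in alternating minimization, and $v=0$. Only one product per iteration remains. Theorems 1–3 hold for either initialization.

## 3 Analysis

This section states the guarantees. The proofs are in the Appendix.

A positive semidefinite quadratic form on matrices can be written as $H(\Delta)=\sum_l\langle X_l,\Delta\rangle^2$. Its trace is $\sum_l\|X_l\|_F^2$.

**Definition 1 (smoothness).** A convex function $R$ is *$(\kappa,\beta)$-smooth* if there are positive semidefinite quadratic forms $H,K$ such that $\mathrm{tr}\,H\le\kappa$, $K(uv^\top)\le\beta$ for all unit vectors $u,v$, and for all $A,\Delta$,

$$R(A+\Delta)\le R(A)+\langle\nabla R(A),\Delta\rangle+\tfrac12H(\Delta)+\tfrac12K(\Delta).$$

It is *spectrally $\kappa$-smooth* if this holds with $K=0$ and, in addition, $H(\Delta)\le\kappa\|\Delta\|^2$ for all $\Delta$.

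Call a scalar loss *smooth* if it is convex and its derivative is $1$-Lipschitz. The main example is

$$R(A)=\mathbb E\,\ell(\langle A,X\rangle,y)$$

for a smooth loss $\ell$, where the expectation may be an average over a sample. Taking $H(\Delta)=\mathbb E\langle\Delta,X\rangle^2$ shows that $R$ is $(\kappa,0)$-smooth with $\kappa=\mathbb E\|X\|_F^2$. If $X$ always has rank one, then $R$ is spectrally $\kappa$-smooth.

In Theorems 1–3, $A$ is the output after $r\ge16$ iterations and $c$ is a universal constant. Each conclusion holds with probability at least $1/2$, for all $\bar A$ simultaneously. The best of $j$ independent runs fails with probability at most $2^{-j}$. We write $\|\cdot\|_p$ for the Schatten $p$-norm, so $p=1$ is the trace norm and $p=2$ is the Frobenius norm.

**Theorem 1.** *If $R$ is $(\kappa,0)$-smooth, then RECO satisfies, for all $p\in[1,2]$,*

$$R(A)\le R(\bar A)+\frac{c\,\kappa\,\|\bar A\|_p^2}{r^{1+2/p}}.$$

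*For $p=1$, the error is at most $\epsilon$ once $r\ge81(\kappa\|\bar A\|_{\rm tr}^2/\epsilon)^{1/3}$.*

The next theorem ignores all but the $r$ largest singular values of the competitor. Let $\bar\sigma_r(\bar A)=(\sigma_1(\bar A)+\dots+\sigma_r(\bar A))/r$.

**Theorem 2.** *If $R$ is spectrally $\kappa$-smooth, then polar RECO satisfies*

$$R(A)\le R(\bar A)+\frac{c\,\kappa\,\bar\sigma_r(\bar A)^2}{r}.$$

When $\kappa$ is much larger than $r^2$ times the rank-one curvature, (2) is stronger than Theorem 1. The windowed variant has both trace-norm guarantees.

**Theorem 3.** *If $R$ is $(\kappa,\beta)$-smooth, then windowed RECO satisfies*

$$R(A)\le R(\bar A)+c\,\|\bar A\|_{\rm tr}^2\Big(\frac{\kappa}{r^3}+\frac\beta r\Big).$$

The algorithm is not told $\kappa$ or $\beta$, so the bound holds for the best decomposition of the curvature. None of the three theorems can be improved by more than a constant, even with unlimited computation.

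**Theorem 4.** *Let $m,n\ge2r$, $\kappa,\beta\ge0$ and $s>0$. There are a $(\kappa,\beta)$-smooth $R$ and a matrix $\bar A$ with $2r$ nonzero singular values, all equal to $s$, such that every $A$ of rank at most $r$ has*

$$R(A)-R(\bar A)\ \ge\ \frac{\kappa s^2}{8r}+\frac{\beta rs^2}{2}\ =\ \|\bar A\|_{\rm tr}^2\Big(\frac{\kappa}{32r^3}+\frac{\beta}{8r}\Big).$$

*If $\beta=0$, then $R$ is spectrally $\kappa$-smooth.*

**Corollary 1.** *Let $\Phi$ be any unitarily invariant norm. Let $\phi(r)$ be its value on a matrix with $r$ nonzero singular values, all equal to $1$. For spectrally $\kappa$-smooth functions and $32\le r\le\min(m,n)/2$, the optimal worst-case error of rank $r$ against $\{\bar A:\Phi(\bar A)\le1\}$ is*

$$\Theta\Big(\frac{\kappa}{r\,\phi(r)^2}\Big).$$

*Polar RECO attains this error for all $\Phi$ at once.*

Finally, we determine the rate of GECO itself. At each iteration GECO picks unit vectors with $u^\top Gv\ge(1-\tau)\|G\|$. It then minimizes $R(UBV^\top)$, where $U$ and $V$ contain all the vectors picked so far.

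**Theorem 5.** *If $R$ is $(\kappa,\beta)$-smooth, then $r$ iterations of GECO give, for all $\bar A$,*

$$R(A)\le R(\bar A)+\frac{4\|\bar A\|_{\rm tr}^2}{(1-\tau)^2}\Big(\frac{\kappa}{r^2}+\frac\beta r\Big).$$

*Conversely, for every $n$ there are a spectrally $\kappa$-smooth $R$ on $\mathbb R^{n\times n}$ and a matrix $\bar A$ with $\|\bar A\|\le2$, such that GECO with exact singular vectors has $R(A)-R(\bar A)\ge\kappa/4$ for all $r\le n/2$.*

For $n=2r$, this lower bound is at least $\kappa\|\bar A\|_{\rm tr}^2/(64r^2)$. As $n\to\infty$, it shows that GECO has no dimension-free rate against the spectral-norm ball, where Theorem 2 gives $O(\kappa/r)$.

## 4 Application I: Matrix Completion

Let $\pi$ be a distribution over the entries of a target matrix $Y$, for example the empirical distribution of a sample. Consider

$$R(A)=\sum_{i,j}\pi_{ij}\,\ell(A_{ij}-Y_{ij}),$$

where $\ell$ is smooth. This covers half the squared loss, and the Huber loss used in robust low-rank approximation.

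Let $\theta$ be the $r^2$-th largest probability (zero if $r^2>mn$), and let $\pi[r^2]\le1$ be the sum of the $r^2$ largest probabilities. Put

$$H(\Delta)=\sum_{i,j}(\pi_{ij}-\theta)_+\Delta_{ij}^2,\qquad K(\Delta)=\theta\|\Delta\|_F^2.$$

These forms show that $R$ is $(\pi[r^2]-r^2\theta,\ \theta)$-smooth. It is also spectrally $1$-smooth. Theorems 1 and 3 give the following.

**Corollary 2.** *For every $\pi$, with probability at least $1/2$, the error of RECO is $O(\|\bar A\|_{\rm tr}^2/r^3)$. With the same probability, the error of windowed RECO is $O(\pi[r^2]\,\|\bar A\|_{\rm tr}^2/r^3)$.*

If $\pi$ is uniform on $N$ distinct entries, then $\pi[r^2]\le r^2/N$, and we recover the bound of Shalev-Shwartz et al. (2011). For a skewed $\pi$, the constant in (2) is $\max\pi_{ij}$, so a single heavy entry can make (2) vacuous. In the standard case of an $n\times n$ competitor of trace norm $O(n)$, Corollary 2 shows that rank $O(n^{2/3}\epsilon^{-1/3})$ suffices under every distribution. This is optimal, because the function in Theorem 4 is a matrix completion objective.

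For the squared loss with a free right factor, Step 7 splits into one least-squares problem per column. Each iteration adds one regressor to each problem. If $\pi$ has $N$ nonzero entries, Gram–Schmidt updates implement all $r$ iterations of RECO in total time $O((N+m+n)r^2)$.

## 5 Application II: Quadratic and Multiclass Classifiers

### 5.1 Fast quadratic classifiers

Let $R(A)=\mathbb E\,\ell(x^\top Ax,y)$, where $x\in\mathbb R^n$ and $\|x\|\le1$. For a smooth loss, $R$ is spectrally $1$-smooth. A convex $1$-Lipschitz loss, such as the hinge loss, can be replaced by its Moreau envelope with parameter $\epsilon$. This changes the loss by at most $\epsilon/2$ and gives $\kappa=1/\epsilon$.

Diagonalizing the symmetric part of a matrix of rank $r$ gives a network $x\mapsto\sum_j\alpha_j\langle q_j,x\rangle^2$ of width at most $2r$. Theorem 1 therefore implies the following.

**Corollary 3.** *With probability at least $1/2$, RECO comes within $\epsilon$ of the predictor $x\mapsto x^\top\bar Ax$ using a network of the following width, up to an additive constant.*

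| Loss | In terms of the trace norm | In terms of the Frobenius norm |
|---|---|---|
| Smooth | $O((\lVert\bar A\rVert_{\rm tr}^2/\epsilon)^{1/3})$ | $O(\lVert\bar A\rVert_F/\sqrt\epsilon)$ |
| Lipschitz | $O((\lVert\bar A\rVert_{\rm tr}/\epsilon)^{2/3})$ | $O(\lVert\bar A\rVert_F/\epsilon)$ |

A network with $k$ unit vectors $q_j$ and weights $|\alpha_j|\le1$ has trace norm at most $k$. To compete with it under a smooth loss, Livni et al. (2014) use width $O(k^2/\epsilon)$. Corollary 3 gives the cube root of this width.

The Frobenius norm is the norm of the homogeneous quadratic kernel. A kernel expansion on the training points can need $\Omega(\|\bar A\|_F^2)$ support vectors, as orthonormal examples show (cf. Cotter et al., 2013). At constant accuracy, our predictor is thus quadratically faster to evaluate.

On a sample of size $N$, each iteration reads the data in time $O(Nn)$. Step 7 involves only the projected examples, whose dimension is $O(r)$.

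### 5.2 Multiclass classification

Here $x\in\mathbb R^m$, there are $n$ classes, and $R(A)=\mathbb E\,\ell(A^\top x,y)$. The rank of $A$ is the number of features that the classes share (Amit et al., 2007). Assume that $\ell$ is convex and that

$$\ell(s+h,y)\le\ell(s,y)+\langle\nabla\ell(s,y),h\rangle+\tfrac12\|h\|_\infty^2. \tag{4}$$

The multiclass logistic loss satisfies (4). Applying Definition 1 directly would lose a factor of $n$, but sign vectors avoid this loss.

**Theorem 6.** *Under (4), and with a free right factor, the conclusions of Theorems 1 and 2 hold with $\kappa=\mathbb E\|x\|^2$, for any number of classes.*

In this setting RECO splits the classes into two random groups, adds the difference of their summed gradients as a new feature, and retrains. For unit-norm data, $O((\|\bar A\|_{\rm tr}^2/\epsilon)^{1/3})$ such features suffice.

## 6 Discussion

For learning problems with bounded data, the optimal rank is the cube root of the standard greedy bound. Random probes of the gradient attain it, and exact leading singular vectors do not. The gain comes from decay in the Hessian spectrum. When the spectrum is flat, Theorem 4 shows that (2) is already optimal.

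We have not optimized the constants or run experiments. We leave open whether Theorem 3 can be achieved with $O(\log n)$ products per iteration. It is also natural to ask about tensors, for which the best rank-one direction is hard to compute but a random probe is not.

## A Proofs

It suffices to prove each probabilistic bound for a fixed $\bar A$ and $p$. Indeed, the infimum of the right-hand side over these choices is a deterministic number, and the distribution function of $R(A)$ is right-continuous.

Let $U_i,V_i,A_i,G_i$ be the values at the start of iteration $i$, and let $\mathbb E_i$ denote expectation given the earlier iterations. Sums over $i$ run from $0$ to $r-1$ unless stated otherwise. Put

$$t=\|\bar A\|_{\rm tr},\qquad \epsilon_i=R(A_i)-R(\bar A),\qquad \delta_i=\epsilon_i-\epsilon_{i+1}.$$

The spaces $\mathcal S_i=\{U_iBV_i^\top\}$ are nested, and $A_i$ minimizes $R$ on $\mathcal S_i$. Hence $\delta_i\ge0$ and $U_i^\top G_iV_i=0$. By convexity,

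$$\epsilon_i\le\langle G_i,A_i-\bar A\rangle=-\langle G_i,\bar A\rangle. \tag{5}$$

We use two facts about a sign vector $\xi$. For every vector $b$ and square matrix $B$,

$$\mathbb E|\langle b,\xi\rangle|\ge\|b\|/\sqrt2,\qquad \mathrm{Var}(\xi^\top B\xi)=\sum_{j<k}(B_{jk}+B_{kj})^2\le2\|B\|_F^2. \tag{6}$$

The first is Khintchine's inequality with the constant of Szarek (1976). The second follows by expanding the square.

### A.1 Three lemmas

Fix an iteration and omit its index. Write $G=L+M$, where $L=(I-UU^\top)G$ and $M=UU^\top G$. Outside the windowed variant, set $W=I$. We define up to three *candidates*. The last is available only in polar RECO.

| Candidate | $f$ | $E$ | $\xi$ | $a$ | $F$ |
|---|---|---|---|---|---|
| left | $\lVert LW\rVert_F$ | $LW/f$ | $w$ | $(Ew)(Ww)^\top$ | $EW^\top$ |
| right | $\lVert G^\top U\rVert_F$ | $G^\top U/f$ | $z$ | $(Uz)(Ez)^\top$ | $UE^\top$ |
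| polar | $\lVert G\rVert_{\rm tr}/\sqrt r$ | $(G^\top G)^{1/4}/\lVert G\rVert_{\rm tr}^{1/2}$ | $w$ | $Oww^\top/\sqrt r$ | $0$ |

If $f=0$, we set $E$, $a$ and $F$ to zero. Let $\rho=\|E\xi\|^2$. For each candidate, $f$, $E$ and $F$ are determined before the signs are drawn, and

$$a\in\mathcal S_{i+1},\qquad \|F\|_F\le1,\qquad \langle G,a\rangle=f\rho. \tag{7}$$

For the left candidate, the last identity uses $U^\top E=0$. For the polar candidate, it uses $O^\top G=(G^\top G)^{1/2}$. Note also that $fF=LWW^\top$ for the left candidate and $fF=M$ for the right one. If $W$ is computed by a randomized routine, we include its randomness in the conditioning of $\mathbb E_i$.

If $f>0$, then $\|E\|_F=1$. Jensen's inequality and (6) give

$$\mathbb E_i\rho=1,\qquad \mathbb E_i\sqrt\rho\ \ge\Big(\sum_j\big(\mathbb E_i|(E\xi)_j|\big)^2\Big)^{1/2}\ge\frac1{\sqrt2}. \tag{8}$$

The key lemma says that the normalized gradients cannot keep returning to the same direction. Its bounds do not grow with $r$.

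**Lemma 1.** *The sequence of left candidates, and likewise the sequence of right candidates, satisfies:*

1. $\mathbb E\sum_iE_iE_i^\top\preceq2I$.
2. $\mathbb E\sum_i\langle F_i,Z\rangle^2\le2\|Z\|_{\rm tr}^2$ *for every fixed matrix $Z$.*
3. $\mathbb E\sum_iH(a_i-F_i)\le4\,\mathrm{tr}\,H$.

**Proof.** Let $e_i=E_i\xi_i/\|E_i\xi_i\|$, with $e_i=0$ if $E_i\xi_i=0$. For left candidates, $e_i$ lies in the span of $U_{i+1}$ and is orthogonal to $U_i$. For right candidates, $e_i$ lies in the span of $V_{i+1}$, and it is orthogonal to $V_i$ because $U_i^\top G_iV_i=0$. In both cases the nonzero $e_i$ are orthonormal.

Fix a vector $x$. By (6) and Cauchy–Schwarz,

$$\tfrac12\|E_i^\top x\|^2\le\big(\mathbb E_i|\langle x,E_i\xi_i\rangle|\big)^2\le\mathbb E_i\|E_i\xi_i\|^2\cdot\mathbb E_i\langle x,e_i\rangle^2\le\mathbb E_i\langle x,e_i\rangle^2.$$

Summing over $i$ and using $\sum_i\langle x,e_i\rangle^2\le\|x\|^2$ proves part 1.

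We prove the other parts for left candidates. The right case follows by transposing and replacing $W_i$ with $U_i$. Let $Z=\sum_js_jx_jy_j^\top$ be an SVD. Then

$$\langle F_i,Z\rangle^2\le\Big(\sum_js_j\|E_i^\top x_j\|\Big)^2\le\|Z\|_{\rm tr}\sum_js_j\|E_i^\top x_j\|^2,$$

so part 2 follows from part 1.

Finally, write $H(\Delta)=\sum_l\langle X_l,\Delta\rangle^2$. The variable $\langle X_l,a_i\rangle=w^\top E_i^\top X_lW_iw$ has conditional mean $\langle X_l,F_i\rangle$. By (6), its conditional variance is at most $2\|E_i^\top X_l\|_F^2$. Summing over $i$ and $l$ and applying part 1 proves part 3. ∎

The next lemma bounds the curvature that remains after the earlier components are refitted.

**Lemma 2.** *Let $R$ be $(\kappa,\beta)$-smooth. Let $a_i\in\mathcal S_{i+1}$, and let $F_i$ be any matrices with $\|F_i\|_F\le1$. Then there are numbers $d_i\ge0$ such that*

$$|\langle G_i,a_i\rangle|\le\sqrt{2\delta_i}\,d_i,\qquad \sum_id_i\le\sqrt{\kappa r}+\sqrt{r\sum_iH(a_i-F_i)}+\sum_i\sqrt{K(a_i)}.$$

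**Proof.** Write $H(\Delta)=\|J\Delta\|^2$ and $K(\Delta)=\|J'\Delta\|^2$, where $J,J'$ are linear maps into Euclidean spaces. Let $b_i=(Ja_i,J'a_i)$, and let $d_i$ be the distance from $b_i$ to the span of $b_0,\dots,b_{i-1}$.

There is then a matrix $\Delta=a_i-\sum_{j<i}\alpha_ja_j$ with $H(\Delta)+K(\Delta)=d_i^2$. It lies in $\mathcal S_{i+1}$. Since $G_i\perp\mathcal S_i$, we have $\langle G_i,\Delta\rangle=\langle G_i,a_i\rangle$. Comparing $A_{i+1}$ with $A_i-\eta\Delta$ gives

$$\delta_i\ge\eta\langle G_i,a_i\rangle-\eta^2d_i^2/2\qquad\text{for all }\eta\in\mathbb R.$$

This implies the first inequality.

Let $(q_i,q_i')$ be the normalized Gram–Schmidt residual of $b_i$, or zero if $d_i=0$. Then

$$d_i=\langle q_i,Ja_i\rangle+\langle q_i',J'a_i\rangle\le\|J^*q_i\|_F+\sqrt{H(a_i-F_i)}+\sqrt{K(a_i)}.$$

The nonzero vectors $(q_i,q_i')$ are orthonormal, so $\sum_i\|J^*q_i\|_F^2\le\mathrm{tr}\,H\le\kappa$. Summing over $i$ and applying Cauchy–Schwarz gives the second inequality. ∎

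The last lemma turns these estimates into a rate.

**Lemma 3.** *Let $r\ge16$. At each iteration with $\epsilon_i>0$, select a candidate without looking at the new signs. Suppose that nonnegative random variables $c_i,d_i$ satisfy*

$$\epsilon_i\le f_ic_i,\qquad f_i\rho_i\le\sqrt{2\delta_i}\,d_i$$

*at these iterations. If $\mathbb E\sum_ic_i^2\le C^2$ and $\mathbb E\sum_id_i\le D$, then $\epsilon_r\le2^{11}C^2D^2/r^4$ with probability at least $1/2$.*

**Proof.** Let $\epsilon>0$ satisfy $\Pr[\epsilon_r>\epsilon]>1/2$. It suffices to show that $\epsilon\le2^{11}C^2D^2/r^4$.

Let $T$ be the number of indices $i<r$ with $\epsilon_i>\epsilon$. By monotonicity these indices are $0,\dots,T-1$, and the event $\{i<T\}$ is determined before iteration $i$. Put $\nu=\mathbb ET$, so that $\nu>r/2\ge8$.

For $i<T$ we have $f_i>0$, so (8) gives

$$\mathbb E\sum_{i<T}\sqrt{\rho_i}\ge\frac\nu{\sqrt2},\qquad \mathbb E\sum_{i<T}\rho_i=\nu.$$

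The last term of the first sum is at most $(\sum_{i<T}\rho_i)^{1/2}$, so its expectation is at most $\sqrt\nu$. Therefore

$$\mathbb E\sum_{i<T-1}\sqrt{\rho_i}\ \ge\ \frac{\nu}{\sqrt2}-\sqrt\nu\ \ge\ \frac{\nu}{2\sqrt2}. \tag{9}$$

For $i<T-1$ we have $\epsilon_i\ge\epsilon_{i+1}>\epsilon$. Hence

$$\sum_{i<T-1}\frac{\delta_i}{\epsilon_i^2}\le\sum_{i<T-1}\Big(\frac1{\epsilon_{i+1}}-\frac1{\epsilon_i}\Big)\le\frac1\epsilon.$$

The hypotheses give $\sqrt{\rho_i}\le(2\delta_i/\epsilon_i^2)^{1/4}(c_i^2)^{1/4}d_i^{1/2}$. Apply Hölder's inequality with exponents $4,4,2$ to the sum and the expectation together. The left side of (9) is then at most $(2/\epsilon)^{1/4}C^{1/2}D^{1/2}$. Taking fourth powers yields $\epsilon\le128\,C^2D^2/\nu^4\le2^{11}C^2D^2/r^4$. ∎

In Sections A.2–A.4 and A.7, $a_i$ and $F_i$ refer to the selected candidate. At iterations with $\epsilon_i\le0$ we set $a_i=F_i=0$ and $c_i=0$. A sum of nonnegative terms over the selected left and right candidates is at most the sum over all of them. Lemma 1 therefore applies with its constants doubled.

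### A.2 Proof of Theorem 1

By (5), $\epsilon_i\le|\langle L_i,\bar A\rangle|+|\langle M_i,\bar A\rangle|$. Select the left or the right candidate according to which term is larger. Since $W=I$, we get $\epsilon_i\le f_ic_i$ with $c_i=2|\langle F_i,\bar A\rangle|$.

By (7), Lemma 2 and part 3 of Lemma 1, we may apply Lemma 3 with

$$D=4\sqrt{\kappa r}\ \ge\ \sqrt{\kappa r}+\sqrt{8\kappa r}.$$

Consider any fixed decomposition $\bar A=A'+A''$. Part 2 of Lemma 1, the bound $\|F_i\|_F\le1$ and Minkowski's inequality allow

$$C=4\|A'\|_{\rm tr}+2\sqrt r\,\|A''\|_F.$$

Taking $A'=\bar A$ gives $\epsilon_r\le2^{19}\kappa t^2/r^3$. Since $2^{19}<81^3$, this proves the claim for $p=1$.

For general $p$, let $A'$ contain the singular components whose value exceeds $\theta=\|\bar A\|_p\,r^{-1/p}$. Then

$$\|A'\|_{\rm tr}\le\theta^{1-p}\|\bar A\|_p^p=r^{1-1/p}\|\bar A\|_p,\qquad \|A''\|_F^2\le\theta^{2-p}\|\bar A\|_p^p=r^{1-2/p}\|\bar A\|_p^2.$$

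So $C\le6r^{1-1/p}\|\bar A\|_p$, and Lemma 3 gives the theorem. ∎

### A.3 Proof of Theorem 2

Write $\bar\sigma=\bar\sigma_r(\bar A)$. Let $A'$ consist of the $r$ leading singular components of $\bar A$. Then $\|A'\|_{\rm tr}=r\bar\sigma$ and $\|\bar A-A'\|\le\bar\sigma$. By (5),

$$\epsilon_i\le|\langle L_i,A'\rangle|+|\langle M_i,A'\rangle|+\bar\sigma\|G_i\|_{\rm tr}.$$

Select the left, right or polar candidate according to the largest term. Take $c_i=3|\langle F_i,A'\rangle|$ in the first two cases, and $c_i=3\sqrt r\,\bar\sigma$ in the third. Then $\epsilon_i\le f_ic_i$, and Lemma 1 gives

$$\mathbb E\sum_ic_i^2\le9(4r^2\bar\sigma^2+r^2\bar\sigma^2)=45r^2\bar\sigma^2.$$

For a polar candidate, (6) and $\|O\|\le1$ give

$$r\,\mathbb E_iH(a_i)\le H(O)+2\sum_l\|O^\top X_l\|_F^2\le3\kappa.$$

Together with Lemma 1, this yields $\mathbb E\sum_iH(a_i-F_i)\le11\kappa$. By Lemma 2 we may take $D=5\sqrt{\kappa r}$. Lemma 3 now gives $\epsilon_r=O(\kappa\bar\sigma^2/r)$. ∎

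### A.4 Proof of Theorem 3

Select candidates as in Section A.2. For the left candidate, (3) gives

$$|\langle L_i,\bar A\rangle|\le f_i|\langle F_i,\bar A\rangle|+2f_it/\sqrt r.$$

So for either choice, $\epsilon_i\le f_ic_i$ holds with $c_i=2|\langle F_i,\bar A\rangle|+4t/\sqrt r$. By Lemma 1 we may take $C=8t$.

Both $W_i$ and $U_i$ have at most $r$ orthonormal columns. Hence $\|W_iw\|^2\le r$ and $\|U_iz\|^2\le r$, which gives $K(a_i)\le\beta r\rho_i$. By Lemmas 1 and 2 we may take $D=4\sqrt{\kappa r}+r\sqrt{\beta r}$. Then

$$C^2D^2/r^4=O\big(t^2(\kappa/r^3+\beta/r)\big),$$

and Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 4 and Corollary 1

Let $\bar A$ equal $sI$ on its leading $2r\times2r$ block and zero elsewhere. Define

$$R(A)=\frac12\Big(\frac{\kappa}{4r^2}+\beta\Big)\sum_{j,k\le2r}(A_{jk}-\bar A_{jk})^2.$$

The two terms in the coefficient give the forms $H$ and $K$. We have $\mathrm{tr}\,H=\kappa$ and $H(\Delta)\le\kappa\|\Delta\|^2/(2r)$. If $A$ has rank at most $r$, then so does its leading block. By the Eckart–Young theorem, the sum of squares is at least $rs^2$. Since $R(\bar A)=0$, Theorem 4 follows.

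For Corollary 1, note that $\phi$ is nondecreasing and subadditive. The lower bound follows from Theorem 4 with $\beta=0$ and $s=1/\phi(2r)\ge1/(2\phi(r))$.

For the upper bound, let $k=\lfloor r/2\rfloor$. Set all but the $k$ leading singular values of $\bar A$ to zero, and then average the remaining ones over cyclic shifts. Neither operation increases $\Phi$, so $\bar\sigma_k(\bar A)\,\phi(k)\le\Phi(\bar A)$. Now apply Theorem 2 with $k$ iterations and use $\phi(r)\le3\phi(k)$. ∎

### A.6 Proof of Theorem 5

Inequality (5) and Lemma 2 use only the nesting of the spaces and the optimality of the iterates, so they also hold for GECO. Let $a_i=F_i$ be the unit rank-one matrix that GECO picks. Lemma 2 gives $\sum_id_i\le\sqrt{\kappa r}+r\sqrt\beta$.

We may assume $\epsilon_r>0$. By (5),

$$(1-\tau)\epsilon_i\le(1-\tau)\,t\,\|G_i\|\le t\sqrt{2\delta_i}\,d_i.$$

By convexity of $x\mapsto x^{-2}$,

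$$\frac1{\epsilon_r}\ge\sum_i\frac{\delta_i}{\epsilon_i^2}\ge\frac{(1-\tau)^2}{2t^2}\sum_i\frac1{d_i^2}\ge\frac{(1-\tau)^2\,r^3}{2t^2(\sqrt{\kappa r}+r\sqrt\beta)^2}.$$

This proves the upper bound.

For the lower bound, choose distinct $s_1,\dots,s_n\in[1,2]$ and set

$$\bar A=\mathrm{diag}(s_1,\dots,s_n),\qquad R(A)=\frac\kappa{2n}\sum_j(A_{jj}-s_j)^2.$$

This function is spectrally $\kappa$-smooth, and $R(\bar A)=0$. Suppose that the columns of $U$ and of $V$ span the coordinate subspace indexed by a set $S$. After refitting, $A_{jj}=s_j$ for $j\in S$ and $A_{jj}=0$ otherwise. The gradient is then diagonal, and its nonzero entries have distinct magnitudes. Its leading singular pair therefore adds one index to $S$.

By induction, after $r\le n/2$ iterations at least $n/2$ diagonal entries of $A$ are zero. Hence $R(A)\ge\kappa/4$. ∎

### A.7 Proof of Theorem 6

Since $V=I$, we have $U_i^\top G_i=0$, so the right candidate is never selected. Each selected candidate has the form $a_i=g_iw^\top$, where $g_i=E_iw$ or $g_i=O_iw/\sqrt r$.

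Let $\Sigma=\mathbb E\,xx^\top$, so that $\mathrm{tr}\,\Sigma=\kappa$. Because $w$ is a sign vector, $\|a_i^\top x\|_\infty=|\langle g_i,x\rangle|$. By (4),

$$R(A_i-\eta a_i)\le R(A_i)-\eta f_i\rho_i+\tfrac12\eta^2g_i^\top\Sigma g_i\qquad\text{for all }\eta.$$

Thus $f_i\rho_i\le\sqrt{2\delta_i}\,d_i$ holds with $d_i^2=g_i^\top\Sigma g_i$.

By part 1 of Lemma 1, the left candidates contribute at most $2\kappa$ to $\mathbb E\sum_id_i^2$. Each polar candidate contributes at most $\kappa/r$. We may therefore take $D=\sqrt{3\kappa r}$ in Lemma 3. The bounds on $C$ in Sections A.2 and A.3 did not use smoothness, so both conclusions follow. ∎
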